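# A Short Convergence Proof for Compressed Stochastic Gradient Descent Ascent with Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Qiu and Gao (IJCAI 2023) gave convergence rates for SGDAM-PEF and SGDAM-REF, two distributed minimax algorithms that compress momentum in both directions. Their theorems concern smooth nonconvex-strongly-concave problems with bounded gradient variance, and assume that the compressor remains contractive after averaging over workers. We prove both theorems under the same assumptions by one short argument, with smaller constants and a wider range of step sizes. The two algorithms use the same compression channel, fed with the momentum in one case and with its increments in the other. Measured in root-mean-square norm over the whole run, every error is controlled by one geometric-sum estimate, and no potential function is needed.

## 1 Introduction

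Many learning tasks, including AUC maximization on imbalanced data [Ying *et al.*, 2016], lead to a minimax problem whose data are spread over $K$ workers:

$$\min_{x\in\mathbb R^d}\max_{y\in\mathbb R^{d'}} f(x,y)\triangleq\frac1K\sum_{k=1}^K f^{(k)}(x,y),\qquad f^{(k)}(x,y)=\mathbb E_{\xi\sim\mathcal D^{(k)}}\big[f^{(k)}(x,y;\xi)\big].\tag{1}$$

Here $f^{(k)}$ is strongly concave in $y$ and may be nonconvex in $x$. To reduce communication, [Zhang *et al.*, 2023] combined gradient descent ascent with momentum and two-way compression. Their Theorem 1 treats plain error feedback (SGDAM-PEF), and their Theorem 2 treats recursive error feedback (SGDAM-REF).

The difficulty is that many errors interact. Each variable carries a momentum error, a worker residual and a server residual, and $y$ also lags behind its maximizer. The usual approach derives a recursion for each squared error and then searches for weights that combine the recursions into a potential function.

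We avoid this search in two steps. *1) On the algorithmic side*, recursive error feedback is plain error feedback applied to increments, so one lemma covers all the compression. *2) On the analytical side*, we sum over time before combining errors. Each error is then a single number, errors add by the triangle inequality, and the coupling reduces to one scalar inequality.

The contributions are the following.

- We prove both theorems of [Zhang *et al.*, 2023] in full, under their Assumptions 1–4. The proof consists of four elementary lemmas shared by the two algorithms.
- Under the same assumptions, one step-size condition replaces their two parameter lists. With suitable parameters in this wider range, the leading term of the iteration complexity does not depend on the compression level.

## 2 Related Works

### 2.1 Stochastic Minimax Optimization Algorithms

[Lin *et al.*, 2020] analyzed gradient descent ascent for nonconvex-strongly-concave problems by pairing a descent inequality with a bound on the distance to the maximizer. We use the same two ingredients. Momentum versions without compression were studied by [Qiu *et al.*, 2020; Guo *et al.*, 2021], who combine several one-step recursions for squared errors. Our splitting of the momentum error into noise and bias follows [Cutkosky and Mehta, 2020].

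Bounding coupled errors through their gains is the small-gain method of control theory [Zames, 1966]. [Han, 2020] applied it to gradient methods with inexact oracles. The work closest to ours in method is [Olshevsky and Gharesifard, 2022], where it replaces a Lyapunov analysis of actor-critic. Neither treats compressed momentum.

### 2.2 Communication-Efficient Distributed Optimization Algorithms

Plain error feedback [Seide *et al.*, 2014] is usually analyzed through error-corrected iterates [Stich *et al.*, 2018; Karimireddy *et al.*, 2019], also under two-way compression [Tang *et al.*, 2019]. We borrow this device. Recursive error feedback, or EF21, is due to [Richtárik *et al.*, 2021]. For minimization, [Fatkhullin *et al.*, 2023] combined it with momentum and used a Lyapunov function to obtain a leading term independent of the compression level.

[Richtárik *et al.*, 2021] showed that the two mechanisms coincide for linear compressors. The recent tight analysis of [Berg Thomsen *et al.*, 2026] for strongly convex minimization builds a separate Lyapunov function for each. The identity we use holds for every compressor. It is the classical relation between delta and delta-sigma modulation [Inose *et al.*, 1962].

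The proceedings version of [Zhang *et al.*, 2023] states its theorems without proofs and describes the argument for SGDAM-REF as resting on a new potential function. We have not seen those proofs and know of no others, so our comparison is with that description and with the analyses cited above.

## 3 Methodology

### 3.1 Problem Setup

Write $z=(x,y)$. The setting is that of [Zhang *et al.*, 2023].

**Definition 1.** *A compressor $\mathcal C$ is an $\alpha$-contraction, $\alpha\in(0,1]$, if $\|v-\mathcal C(v)\|^2\le(1-\alpha)\|v\|^2$ for all $v$.*

**Assumption 1.** *Each $\nabla_xf^{(k)}$ and each $\nabla_yf^{(k)}$ is $L$-Lipschitz in $z$.*

**Assumption 2.** *The stochastic gradients $\nabla_xf^{(k)}(z;\xi)$ and $\nabla_yf^{(k)}(z;\xi)$ are unbiased, with variances at most $\sigma_x^2$ and $\sigma_y^2$.*

**Assumption 3.** *Each $f^{(k)}$ is $\mu$-strongly concave in $y$.*

As usual, samples are independent across workers and rounds, and $z_0$ is deterministic. Put

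$$\kappa=L/\mu\ge1,\qquad y^*(x)=\arg\max_yf(x,y),\qquad \Phi(x)=f(x,y^*(x)),$$

and let $x_*$ be a minimizer of $\Phi$. Dropping a superscript $(k)$ always means averaging over the workers.

### 3.2 The Two Algorithms as One Channel

The parameters are $\eta,\gamma,\lambda,\rho_1,\rho_2>0$, and we write $\beta_i=\rho_i\eta$. Worker $k$ maintains

$$m_0^{(k)}=\nabla_xf^{(k)}(z_0;\xi_0^{(k)}),\qquad m_t^{(k)}=(1-\beta_1)m_{t-1}^{(k)}+\beta_1\nabla_xf^{(k)}(z_t;\xi_t^{(k)}).\tag{2}$$

It maintains $h_t^{(k)}$ in the same way from $\nabla_y$ and $\beta_2$. We describe the update of $x$. The update of $y$ uses $h$ in place of $m$ and $+\lambda\eta$ in place of $-\gamma\eta$.

The *channel* turns inputs $g_t^{(k)}$ into outputs $o_t$. Starting from $\phi_{-1}^{(k)}=r_{-1}=0$, it computes

$$\begin{aligned}
\text{worker }k:&\quad c_t^{(k)}=\mathcal C(\phi_{t-1}^{(k)}+g_t^{(k)}),&\quad \phi_t^{(k)}&=\phi_{t-1}^{(k)}+g_t^{(k)}-c_t^{(k)},\\
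\text{server}:&\quad o_t=\mathcal C(r_{t-1}+c_t),& r_t&=r_{t-1}+c_t-o_t .
\end{aligned}\tag{3}$$

Its *backlog* is $e_t\triangleq\phi_t+r_t=\sum_{s\le t}(g_s-o_s)$.

**Algorithm 1. SGDAM-PEF.** Feed the channel with $g_t^{(k)}=m_t^{(k)}$, and set $x_{t+1}=x_t-\gamma\eta\,o_t$.

**Algorithm 2. SGDAM-REF.** Starting from $u_0^{(k)}=\hat u_0=0$, set

$$u_{t+1}^{(k)}=u_t^{(k)}+\mathcal C(m_t^{(k)}-u_t^{(k)}),\qquad \hat u_{t+1}=\hat u_t+\mathcal C(u_{t+1}-\hat u_t),\qquad x_{t+1}=x_t-\gamma\eta\,\hat u_{t+1}.\tag{4}$$

Algorithm 2 also runs the channel. With $m_{-1}^{(k)}=0$, take

$$g_t^{(k)}=m_t^{(k)}-m_{t-1}^{(k)},\qquad \phi_t^{(k)}=m_t^{(k)}-u_{t+1}^{(k)},\qquad r_t=u_{t+1}-\hat u_{t+1}.$$

Then Eq. (4) is exactly Eq. (3), with $c_t^{(k)}=u_{t+1}^{(k)}-u_t^{(k)}$ and $o_t=\hat u_{t+1}-\hat u_t$. The backlog is

$$e_t=m_t-\hat u_{t+1}.\tag{5}$$

Thus the backlog is an error in position for Algorithm 1 and an error in direction for Algorithm 2.

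## 4 Theoretical Analysis

The last assumption of [Zhang *et al.*, 2023] concerns the compressor. It contains Definition 1 as the case of equal vectors.

**Assumption 4.** *There is $\alpha\in(0,1]$ such that, for all $v^{(1)},\dots,v^{(K)}$,*

$$\Big\|\frac1K\sum_{k}\big(v^{(k)}-\mathcal C(v^{(k)})\big)\Big\|^2\le(1-\alpha)\Big\|\frac1K\sum_{k}v^{(k)}\Big\|^2.\tag{6}$$

Both theorems use the same step-size condition:

$$\beta_1,\beta_2\le1,\qquad \gamma\le\frac{\lambda}{12\kappa^2},\qquad \lambda\eta\le\frac1{48\kappa L\tau},\qquad\text{where }\ \tau\triangleq\frac1{\min\{\beta_1,\beta_2\}}+\frac{12}{\alpha^2}.\tag{7}$$

For $T\ge1$, define

$$A=\frac{\Phi(x_0)-\Phi(x_*)}{\gamma\eta T},\qquad R^2=\frac{L^2\|y_0-y^*(x_0)\|^2}{\lambda\eta\mu T},$$

$$N_1^2=\frac{\sigma_x^2}{K}\Big(\frac1{\beta_1T}+\beta_1\Big),\qquad G_1^2=\frac1K\sum_k\|\nabla_xf^{(k)}(z_0)\|^2+\frac{\sigma_x^2}K .$$

Define $N_2$ and $G_2$ likewise from $\sigma_y$, $\beta_2$ and $\nabla_y$.

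**Theorem 1.** *Under Assumptions 1–4 and Eq. (7), Algorithm 1 satisfies*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\Phi(x_t)\|^2\le4A+8\big(R^2+N_1^2+\kappa^2N_2^2\big).\tag{8}$$

*The error-corrected iterates $\tilde x_t=x_t-\gamma\eta e_{t-1}$ satisfy the same bound with the right side halved.*

**Theorem 2.** *Under Assumptions 1–4 and Eq. (7), with $\omega_i=1+16\sqrt{\beta_i}/\alpha^2$, Algorithm 2 satisfies*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\Phi(x_t)\|^2\le2A+4R^2+6\big(\omega_1^2N_1^2+\kappa^2\omega_2^2N_2^2\big)+\frac{192}{\alpha^3T}\big(G_1^2+\kappa^2G_2^2\big).\tag{9}$$

**Corollary 1** (Theorems 1 and 2 of [Zhang *et al.*, 2023]). *Let Assumptions 1–4 hold and let $\eta<\min\{1,1/\rho_1,1/\rho_2\}$.*

*(a) If $\gamma\le\frac{\lambda}{12\kappa^2}$ and $\lambda\le\frac{3\alpha^4}{\kappa L(2544+128/\rho_1^2+2134/\rho_2^2)}$, then for Algorithm 1 the left side of Eq. (8), at $x_t$ or at $\tilde x_t$, is at most*

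$$4A+16R^2+8N_1^2+\tfrac{400}3\kappa^2N_2^2.\tag{10}$$

*(b) If $\gamma\le\frac{\lambda}{20\kappa^2}$ and $\lambda\le\frac{9\alpha^4}{2\kappa L(23088+891/\rho_1^2+22275/\rho_2^2)}$, then for Algorithm 2 the left side of Eq. (9) is at most*

$$\begin{aligned}2A+12R^2&+\frac{1782}{\alpha^4}\big(N_1^2+25\kappa^2N_2^2\big)+\frac{252}{\alpha^3T}\big(G_1^2+25\kappa^2G_2^2\big)\\&+\Big(\frac{12}\alpha+\frac{288}{\alpha^3}+\frac{576}{\alpha^4}\Big)\frac{\beta_1^2\sigma_x^2+25\kappa^2\beta_2^2\sigma_y^2}{K}.\end{aligned}\tag{11}$$

These are their bounds (12) and (13), with terms grouped. Their remaining restrictions on $\eta,\gamma,\lambda$ are not needed. Their bound (12) is written for a point $\bar x_t$ that the published text does not define. Part (a) covers both natural readings, $x_t$ and $\tilde x_t$.

**Remark 1.** Treat $L,\mu,\sigma_x,\sigma_y$ and the initial quantities as constants. Take $\beta_1=\beta_2=\beta$, and take $\lambda\eta$ and $\gamma\eta$ as large as Eq. (7) allows. The bounds become $O(\epsilon^2)$ with the following choices.

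- For Algorithm 1, take $\beta=\min\{1,K\epsilon^2\}$ and $T$ of order $\frac1{K\epsilon^4}+\frac1{\alpha^2\epsilon^2}$.
- For Algorithm 2, take $\beta=\min\{\alpha^4,K\epsilon^2\}$ and $T$ of order $\frac1{K\epsilon^4}+\frac1{\alpha^4\epsilon^2}$.

The complexities in [Zhang *et al.*, 2023] are $O(\frac{1}{\alpha^4K\epsilon^4})$ and $O(\frac1{\alpha^8K\epsilon^4})$, respectively.

**Remark 2.** Assumption 4 is restrictive when $K\ge2$. Applied to $(v,w,0,\dots,0)$, it shows that $v\mapsto v-\mathcal C(v)$ is odd and Lipschitz, which excludes Top-$k$. Our proof does not exploit this, since it uses Eq. (6) only on the vectors that the workers actually compress. Moreover, Theorem 2 holds with Definition 1 in place of Assumption 4 after two changes: replace $\beta_i$ by $K\beta_i$ in $\omega_i$, and replace $\sigma_x^2/K,\ \sigma_y^2/K$ by $\sigma_x^2,\ \sigma_y^2$ in $G_1^2,\ G_2^2$.

All proofs are in Appendix A. Lemma 1 is the geometric-sum estimate. Lemmas 2 and 3 apply it to the channel and to the momentum. Lemma 4 applies it to the maximization step and closes the loop.

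## 5 Conclusion

Under Assumptions 1–4, the convergence theorems for SGDAM-PEF and SGDAM-REF follow from one argument. Both algorithms are inexact gradient descent ascent, with errors bounded by fixed noise and initialization terms plus a multiple of the distance moved per step. The step-size condition makes this multiple small enough to absorb.

## References

[Berg Thomsen *et al.*, 2026] D. Berg Thomsen, A. Taylor, and A. Dieuleveut. A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594, 2026.

[Cutkosky and Mehta, 2020] A. Cutkosky and H. Mehta. Momentum improves normalized SGD. In *ICML*, 2020.

[Fatkhullin *et al.*, 2023] I. Fatkhullin, A. Tyurin, and P. Richtárik. Momentum provably improves error feedback! In *NeurIPS*, 2023.

[Guo *et al.*, 2021] Z. Guo, Y. Xu, W. Yin, R. Jin, and T. Yang. A novel convergence analysis for algorithms of the Adam family and beyond. arXiv:2104.14840, 2021.

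[Han, 2020] S. Han. Gradient methods with dynamic inexact oracles. arXiv:2007.01206, 2020.

[Inose *et al.*, 1962] H. Inose, Y. Yasuda, and J. Murakami. A telemetering system by code modulation: Δ-Σ modulation. *IRE Transactions on Space Electronics and Telemetry*, 1962.

[Karimireddy *et al.*, 2019] S. P. Karimireddy, Q. Rebjock, S. Stich, and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. In *ICML*, 2019.

[Lin *et al.*, 2020] T. Lin, C. Jin, and M. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. In *ICML*, 2020.

[Nesterov, 2004] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[Olshevsky and Gharesifard, 2022] A. Olshevsky and B. Gharesifard. A small gain analysis of single timescale actor critic. arXiv:2203.02591, 2022.

[Qiu *et al.*, 2020] S. Qiu, Z. Yang, X. Wei, J. Ye, and Z. Wang. Single-timescale stochastic nonconvex-concave optimization for smooth nonlinear TD learning. arXiv:2008.10103, 2020.

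[Richtárik *et al.*, 2021] P. Richtárik, I. Sokolov, and I. Fatkhullin. EF21: A new, simpler, theoretically better, and practically faster error feedback. In *NeurIPS*, 2021.

[Seide *et al.*, 2014] F. Seide, H. Fu, J. Droppo, G. Li, and D. Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. In *Interspeech*, 2014.

[Stich *et al.*, 2018] S. Stich, J.-B. Cordonnier, and M. Jaggi. Sparsified SGD with memory. In *NeurIPS*, 2018.

[Tang *et al.*, 2019] H. Tang, C. Yu, X. Lian, T. Zhang, and J. Liu. DoubleSqueeze: Parallel stochastic gradient descent with double-pass error-compensated compression. In *ICML*, 2019.

[Ying *et al.*, 2016] Y. Ying, L. Wen, and S. Lyu. Stochastic online AUC maximization. In *NeurIPS*, 2016.

[Zames, 1966] G. Zames. On the input-output stability of time-varying nonlinear feedback systems, Part I. *IEEE Transactions on Automatic Control*, 1966.

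[Zhang *et al.*, 2023] Y. Zhang, M. Qiu, and H. Gao. Communication-efficient stochastic gradient descent ascent with momentum algorithms. In *IJCAI*, pages 4602–4610, 2023.

## A Proofs

### A.1 Preliminaries

For a random vector $v$ and a sequence $(v_t)$, write

$$|v|=\big(\mathbb E\|v\|^2\big)^{1/2},\qquad \|v\|_T=\Big(\frac1T\sum_{t=0}^{T-1}|v_t|^2\Big)^{1/2}.$$

Both obey the triangle inequality. Delaying a sequence and padding it with zeros does not increase $\|\cdot\|_T$. All norms below are finite by induction on $t$, because the gradients and $\mathcal C$ grow at most linearly.

We need two standard facts. The first is that $y^*$ is $\kappa$-Lipschitz, $\Phi$ is $L_\Phi$-smooth with $L_\Phi=2\kappa L$, and

$$\|\nabla_xf(z)-\nabla\Phi(x)\|\le L\|y-y^*(x)\|,\qquad \|\nabla_yf(z)\|\le L\|y-y^*(x)\|.\tag{12}$$

Indeed, $\mu\|y^*(x)-y^*(x')\|\le\|\nabla_yf(x,y^*(x'))\|\le L\|x-x'\|$. The difference $\Phi(x')-\Phi(x)$ lies between the values of $f(x',y)-f(x,y)$ at $y=y^*(x)$ and at $y=y^*(x')$. Hence $\nabla\Phi(x)=\nabla_xf(x,y^*(x))$, and the rest follows from Assumption 1.

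The second fact is that, for $0<s<1/L$,

$$\|y+s\nabla_yf(x,y)-y^*(x)\|\le(1-s\mu)\|y-y^*(x)\|.\tag{13}$$

A differentiable $\psi$ has an $\ell$-Lipschitz gradient whenever $\psi$ and $\frac\ell2\|\cdot\|^2-\psi$ are convex [Nesterov, 2004, Theorem 2.1.5]. Apply this to $\psi=\frac12\|\cdot\|^2+sf(x,\cdot)$ with $\ell=1-s\mu$.

### A.2 Four Lemmas

**Lemma 1 (Geometric sums).** *Let $0\le q<1$. If nonnegative numbers satisfy $v_0\le c+w_0$ and $v_t\le qv_{t-1}+w_t$ for $1\le t<T$, then*

$$\|v\|_T\le\frac{c}{\sqrt{(1-q^2)T}}+\frac{\|w\|_T}{1-q}.$$

*Proof.* Unrolling gives $v_t\le q^tc+\sum_{j\le t}q^jw_{t-j}$. The first sequence has norm at most $c/\sqrt{(1-q^2)T}$. The second is a sum of delayed copies of $w$ with weights $q^j$. ∎

**Lemma 2 (Channel).** *Let $g'$ be the averaged input $g$ with $g_0$ replaced by $0$. Under Assumption 4,*

$$\|e\|_T\le\frac{4|g_0|}{\sqrt{\alpha^3T}}+\frac8{\alpha^2}\|g'\|_T\le\frac{12}{\alpha^2}\|g\|_T.\tag{14}$$

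*Proof.* Let $q=\sqrt{1-\alpha}$. The server compresses $r_{t-1}+c_t=e_{t-1}+g_t-\phi_t$. Assumption 4 at the workers and Definition 1 at the server therefore give

$$|\phi_t|\le q|\phi_{t-1}|+q|g_t|,\qquad |e_t|\le|r_t|+|\phi_t|\le q|e_{t-1}|+q|g_t|+(1+q)|\phi_t|.$$

Apply Lemma 1 to both recursions with $c=|g_0|$. Writing $I=|g_0|/\sqrt{\alpha T}$, we get

$$\|\phi\|_T\le I+\frac{q\|g'\|_T}{1-q},\qquad \|e\|_T\le I+\frac{q\|g'\|_T+(1+q)\|\phi\|_T}{1-q}\le\frac{2I}{1-q}+\frac{2q\|g'\|_T}{(1-q)^2}.$$

Now use $1/(1-q)\le2/\alpha$. For the last inequality in Eq. (14), use $|g_0|\le\sqrt T\|g\|_T$. ∎

**Lemma 3 (Momentum).** *Let Assumptions 1–2 hold and let $\beta_1\le1$. Let $(\tilde z_t)$ be any sequence with $\tilde z_0=z_0$ and $\|(\tilde z_{t+1}-\tilde z_t)_t\|_T\le S$. Then*

$$\|m-\nabla_xf(\tilde z)\|_T\le N_1+\frac{1-\beta_1}{\beta_1}LS+L\|z-\tilde z\|_T.\tag{15}$$

*The same holds with $h,\nabla_y,N_2,\beta_2$.*

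*Proof.* Write $\beta=\beta_1$. The averaged noises $\zeta_t=\frac1K\sum_k\nabla_xf^{(k)}(z_t;\xi_t^{(k)})-\nabla_xf(z_t)$ are martingale differences with $|\zeta_t|^2\le\sigma_x^2/K$. Let $n_0=\zeta_0$ and $n_t=(1-\beta)n_{t-1}+\beta\zeta_t$. By orthogonality,

$$|n_t|^2\le\Big((1-\beta)^{2t}+\beta^2\sum_{j<t}(1-\beta)^{2j}\Big)\frac{\sigma_x^2}K\le\big((1-\beta)^{2t}+\beta\big)\frac{\sigma_x^2}K,$$

so $\|n\|_T\le N_1$. The remainder $p_t=m_t-n_t-\nabla_xf(\tilde z_t)$ satisfies $p_0=0$ and

$$p_t=(1-\beta)\big(p_{t-1}+\nabla_xf(\tilde z_{t-1})-\nabla_xf(\tilde z_t)\big)+\beta\big(\nabla_xf(z_t)-\nabla_xf(\tilde z_t)\big).$$

Assumption 1 and Lemma 1, with $q=1-\beta$ and $c=0$, bound $\|p\|_T$ by the last two terms of Eq. (15). ∎

**Lemma 4 (Inexact descent ascent).** *Let Assumptions 1 and 3 and Eq. (7) hold. For square-integrable directions $a_t,b_t$, let*

$$\tilde z_0=z_0,\qquad \tilde x_{t+1}=\tilde x_t-\gamma\eta a_t,\qquad \tilde y_{t+1}=\tilde y_t+\lambda\eta b_t,\qquad S=\eta\big(\gamma\|a\|_T+\lambda\|b\|_T\big).$$

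*Suppose that, for some $F_1,F_2\ge0$,*

$$E_1\triangleq\|a-\nabla_xf(\tilde z)\|_T\le F_1+\tau LS,\qquad E_2\triangleq\|b-\nabla_yf(\tilde z)\|_T\le F_2+\tau LS.\tag{16}$$

*Then*

$$\|\nabla\Phi(\tilde x)\|_T^2+\tfrac14\|a\|_T^2\le2A+4\big(R^2+F_1^2+\kappa^2F_2^2\big).\tag{17}$$

*Proof.* Eq. (7) implies $\lambda\eta<1/L$ and $\gamma\eta L_\Phi\tau\le1/288$.

*Ascent.* Let $\delta_t=\tilde y_t-y^*(\tilde x_t)$. By Eq. (13) and the Lipschitz property of $y^*$,

$$|\delta_{t+1}|\le(1-\lambda\eta\mu)|\delta_t|+\lambda\eta\,|b_t-\nabla_yf(\tilde z_t)|+\kappa\gamma\eta\,|a_t|.$$

Lemma 1, with $1-q^2\ge1-q=\lambda\eta\mu$, and the bound $\kappa^2\gamma/\lambda\le\frac1{12}$ give

$$L\|\delta\|_T\le R+\kappa E_2+\tfrac1{12}\|a\|_T.$$

Define the total error $M=R+E_1+\kappa E_2+\frac1{12}\|a\|_T$. By Eq. (12),

$$\|a-\nabla\Phi(\tilde x)\|_T\le E_1+L\|\delta\|_T\le M,\qquad \|b\|_T\le E_2+L\|\delta\|_T\le2M.\tag{18}$$

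*Closing the loop.* Since $\gamma\|a\|_T\le\frac\lambda{12}\|a\|_T\le\lambda M$, we have $S\le3\lambda\eta M$. Hence $(1+\kappa)\tau LS\le6\kappa L\tau\lambda\eta M\le M/8$. With $B=R+F_1+\kappa F_2$, Eq. (16) now gives

$$M\le B+\tfrac1{12}\|a\|_T+\tfrac18M.$$

Solve for $M$ and apply Cauchy–Schwarz. Because $\frac{64}{49}(\frac34+\frac1{72})=\frac{440}{441}<1$,

$$M^2\le\tfrac{64}{49}\big(B+\tfrac1{12}\|a\|_T\big)^2\le\tfrac43B^2+\tfrac12\|a\|_T^2.\tag{19}$$

*Descent.* Smoothness of $\Phi$ and the identity $2\langle v,w\rangle=\|v\|^2+\|w\|^2-\|v-w\|^2$ give

$$\|\nabla\Phi(\tilde x_t)\|^2+(1-\gamma\eta L_\Phi)\|a_t\|^2\le\frac{2}{\gamma\eta}\big(\Phi(\tilde x_t)-\Phi(\tilde x_{t+1})\big)+\|a_t-\nabla\Phi(\tilde x_t)\|^2.$$

Take expectations and average over $t<T$. By $\gamma\eta L_\Phi\le\frac14$ and Eq. (18),

$$\|\nabla\Phi(\tilde x)\|_T^2+\tfrac34\|a\|_T^2\le2A+M^2.$$

Insert Eq. (19) and $B^2\le3(R^2+F_1^2+\kappa^2F_2^2)$. ∎

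In both applications below, the number $S$ of Lemma 4 bounds $\|(\tilde z_{t+1}-\tilde z_t)_t\|_T$, as Lemma 3 requires.

### A.3 Proof of Theorem 1

In Lemma 4, take $a=m$ and $b=h$. Then $x_t-\tilde x_t=\gamma\eta\sum_{s<t}(m_s-o_s)=\gamma\eta e_{t-1}$, and similarly for $y$ with the opposite sign. Lemma 2 gives

$$\|x-\tilde x\|_T\le\frac{12}{\alpha^2}\gamma\eta\|m\|_T,\qquad \|z-\tilde z\|_T\le\frac{12}{\alpha^2}S.$$

Lemma 3 now yields Eq. (16) with $F_i=N_i$, and Eq. (17) proves the claim for $\tilde x$. Since $\gamma\eta L_\Phi\tau\le\frac12$,

$$\|\nabla\Phi(x)\|_T^2\le\big(\|\nabla\Phi(\tilde x)\|_T+\tfrac12\|m\|_T\big)^2\le2\big(\|\nabla\Phi(\tilde x)\|_T^2+\tfrac14\|m\|_T^2\big).$$

Eq. (17) then gives Eq. (8). ∎

### A.4 Proof of Theorem 2

In Lemma 4, take $a_t=\hat u_{t+1}$ and let $b_t$ be its counterpart for $y$, so that $\tilde z=z$. The channel input satisfies $|g_0|=|m_0|\le G_1$. For $t\ge1$, Eq. (2) gives

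$$g_t=\beta_1\Big(\zeta_t+\big[\nabla_xf(z_t)-\nabla_xf(z_{t-1})\big]+\big[\nabla_xf(z_{t-1})-m_{t-1}\big]\Big).$$

By Lemma 3 and $\sqrt{\beta_1}\,\sigma_x/\sqrt K\le N_1$,

$$\|g'\|_T\le\beta_1\Big(\frac{\sigma_x}{\sqrt K}+LS+N_1+\frac{1-\beta_1}{\beta_1}LS\Big)\le2\sqrt{\beta_1}\,N_1+LS.\tag{20}$$

By Eq. (5), $a=m-e$. Adding the bounds of Lemmas 2 and 3 gives

$$\|a-\nabla_xf(z)\|_T\le\underbrace{\omega_1N_1+\frac{4G_1}{\sqrt{\alpha^3T}}}_{F_1}+\Big(\frac1{\beta_1}+\frac8{\alpha^2}\Big)LS.$$

The same argument applies to $b$, so Eq. (16) holds. The inequality $4(v+w)^2\le6v^2+12w^2$ gives $4F_i^2\le6\omega_i^2N_i^2+192G_i^2/(\alpha^3T)$. Eq. (17) then gives Eq. (9). ∎

### A.5 Proofs of Corollary 1 and Remark 2

*Corollary 1.* Let $s=1/\min\{\rho_1,\rho_2\}$. In both parts,

$$\lambda\kappa L\le\frac{3\alpha^4}{2544+128s^2},\qquad \eta\tau\le\frac{s+12}{\alpha^2}.$$

Since $144(s+12)\le2544+128s^2$ for every real $s$, Eq. (7) holds. The right side of Eq. (8) is at most Eq. (10), term by term. The right side of Eq. (9) is at most the first line of Eq. (11), because $\omega_i\le17/\alpha^2$ and $6\cdot17^2=1734\le1782$. ∎

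*The variant of Theorem 2 in Remark 2.* Assumption 4 was used only in Lemma 2. Under Definition 1 alone, the two recursions in that proof hold with $|\phi_t|$ and $|g_t|$ replaced by $\frac1K\sum_k|\phi_t^{(k)}|$ and $\frac1K\sum_k|g_t^{(k)}|$. Hence $\|e\|_T$ is at most the average over $k$ of the middle expression in Eq. (14), evaluated at $g^{(k)}$.

The derivation of Eq. (20), applied to the single worker $k$, gives $\|(g^{(k)})'\|_T\le2\sqrt{K\beta_1}\,N_1+LS$. The average of $|m_0^{(k)}|$ is at most the modified $G_1$. The rest of Section A.4 is unchanged. ∎
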